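\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\T}{\top}
\newcommand{\fed}{\mathrm{fed}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\mle}{\mathrm{mle}}
\newcommand{\ipw}{\mathrm{ipw}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\op}{o_p(n^{-1/2})}
\newcommand{\Op}{O_p(n^{-1/2})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof That Federated Causal Inference\\ Matches Inference on Combined Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

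\begin{abstract}
\citet{xiong} estimate treatment effects across sites without moving individual records. Each site fits an inverse propensity-weighted likelihood, and the fits are averaged with Hessian weights. Their main theorem says that the resulting point and variance estimators are asymptotically interchangeable with those computed from the combined data. We prove this from one identity: the combined estimator is itself an exact weighted average of the site estimators, and its weights have the same limits as the Hessian weights. The only limit theorems used are a uniform law of large numbers and the classical central limit theorem. One calculation covers shared and site-specific parameters, correct and misspecified models, and both weighting schemes. Under misspecification the original statement needs amendments, which we make and justify by counterexamples.
\end{abstract}

\section{Introduction}

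Hospitals and insurers that study the same treatment can often exchange fitted coefficients but not patient records. \citet{xiong} showed that, in large samples, little is lost by this restriction. Their main result (their Theorem 2) concerns the federated inverse propensity-weighted maximum likelihood estimator (IPW-MLE). It contains their Theorem 1, on federated MLE, as the case of constant weights. Their Theorem 3 is a companion result for the augmented inverse propensity-weighted (AIPW) estimator.

Least squares suggests why such results should have short proofs. If site $k$ has design matrix $X_k$ and estimate $\hat t_k$, then the estimate from the combined data is exactly
\[
\Big(\sum_k X_k^\T X_k\Big)^{-1}\sum_k X_k^\T X_k\,\hat t_k .
\]
The same formula is exact for a smooth likelihood, once $X_k^\T X_k$ is replaced by the negative Hessian averaged along the segment from $\hat t_k$ to the combined estimate. The federated estimator uses the Hessian at one end of this segment. The segment shrinks to a point, so the two sets of weights have the same limits, and the two estimators can be analyzed as one.

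This observation simplifies the proof in three ways. First, we need no separate limit theorem for the combined estimator or for a single site, such as Lemma 1 of \citet{xiong}. Second, we never find the joint distribution of the site estimators, which are dependent because they share an estimated propensity model. We work along one sample path and apply the central limit theorem at the end. Third, the expansion has no cases. The original proofs distinguish equal from unequal information matrices, correct from misspecified models, stable from unstable models, and two weighting schemes, and they omit the details for IPW-MLE with unstable models. Appendices \ref{app:lemma} and \ref{app:main} contain our entire proof for all of these.

The original theorems cannot be proved word for word, because they can fail under misspecification. The sites must agree on the limits of their shared parameters, as the original proofs tacitly assume. IPW-MLE must be centered at the maximizer of the \emph{weighted} likelihood. When both working models are wrong, its variance formula must also be changed. Appendix \ref{app:supp} shows that none of these amendments can be omitted. For correctly specified models they change nothing. The AIPW result needs further qualifications, given in Section \ref{sec:aipw}.

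The ideas we use come from several lines of work. The consistency argument is that of \citet{wald}, the sandwich variance is as in \citet{white}, and the correction for an estimated first stage is standard \citep{newey,wooldridge}. In meta-analysis, \citet{linzeng} and \citet{liu} showed that likelihood summaries lose no efficiency when nuisance parameters are study-specific. Related federated methods are studied by \citet{khellaf} and \citet{vazquez} and surveyed by \citet{guo}.

The closest earlier work is \citet{linxi}, who linearize each block's estimating equation at its own root and prove that the resulting average is equivalent to the full-data estimator. Our identity is that linearization in integral form, and it makes exact the informal calculation in Section 3.1.1 of \citet{xiong}. Three later papers prove neighboring results. \citet{jonker} treat one-stage Hessian averaging, with separate derivations for shared and site-specific parameters. \citet{gu} allow site-specific parameters and many sites, using Schur complements and Lipschitz Hessians. \citet{hu} include an estimated propensity, for a sequential estimator with identically distributed sites and a Lipschitz condition. We need neither block inversion nor a Lipschitz condition. The ingredients of our proof are classical, and our contribution is to reduce the two-stage, heterogeneous theorem to a single calculation.

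\section{Model, Assumptions, and Preliminaries}

\subsection{Model Setup}

There are $K$ independent sites, with $K$ fixed. Site $k$ holds the first $n_k$ terms of an i.i.d.\ sequence of observations $Z=(X,W,Y)$, consisting of covariates, a binary treatment, and an outcome. The sizes $n_k$ are nonrandom, $n=\sum_k n_k\to\infty$, and $\hat p_k=n_k/n\to p_k>0$. The distribution of $Z$ and the dimension of $X$ may depend on $k$. We write $\E_k$ for expectation and $\Eh_k$ for the sample mean at site $k$. For a function $h$ that equals $h_k$ at site $k$, let
\[
\E h=\sum_k p_k\,\E_k h_k,\qquad \Eh h=\sum_k \hat p_k\,\Eh_k h_k .
\]

Site $k$ has a working outcome density $f_k(y\mid x,w,t)$ and a working propensity $e_k(x,t)\in(0,1)$, each with its own parameter $t$. Either may be misspecified. Let $\pi_k=e_k^w(1-e_k)^{1-w}$. The weights for the average treatment effect (ATE) and for the effect on the treated (ATT) are, respectively,
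\[
\varpi_k=\frac{w}{e_k}+\frac{1-w}{1-e_k}
\qquad\text{and}\qquad
\varpi_k=w+\frac{(1-w)e_k}{1-e_k}.
\]

The vector $\beta$ lists the outcome parameters of all sites, with each shared parameter listed once. The vector $\gamma$ does the same for the propensity parameters. Let $\theta$ stand for either. Site $k$ uses the subvector $t=R_k\theta$, where $R_k$ is a coordinate selection matrix, and every coordinate is used by some site. Stable models have $R_k=I$. Other choices describe unstable models, with any pattern of sharing. The local parameter ranges over a compact set $\Theta_k$, and $\theta$ ranges over the compact set $\Theta=\{\theta:R_k\theta\in\Theta_k\text{ for all }k\}$.

\subsection{Target Parameters}

We use a common notation $m_k(z,t,\eta)$ for the three criteria
\[
\log f_k(y\mid x,w,t),\qquad \log\pi_k(w\mid x,t),\qquad \varpi_k(x,w,\gamma)\log f_k(y\mid x,w,t).
\]
Here $\eta$ is a parameter estimated at an earlier stage, with limit $\eta^*$. It equals $\gamma$ in the third criterion. It is absent from the first two, and also from the third if the true propensities are used. We usually suppress the argument $z$.

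Let $t_k^*$ be the maximizer of $\E_k m_k(t,\eta^*)$. The following condition says that the parameters treated as shared are shared in the limit.

\begin{condition}[Compatible Limits]\label{cond}
There is a vector $\theta^*$ such that $t_k^*=R_k\theta^*$ for every $k$.
\end{condition}

This vector maximizes every term of $\sum_k p_k\E_k m_k(R_k\theta,\eta^*)$, so it is the target on the combined data. For the three criteria we denote it by $\beta^*$, $\gamma^*$, and $\beta^*_\varpi$. If a working model contains the truth, then $t_k^*$ is the true parameter by Jensen's inequality, with or without weights. Condition \ref{cond} is then just the description of shared parameters in \citet{xiong}. It also holds if nothing is shared, or if all sites have the same distribution and criterion.

\subsection{Estimation on Combined Data}

Given a first-stage estimate $\hat\eta$, the site estimators and the combined estimator are measurable maximizers
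\[
\hat t_k\in\arg\max_{t\in\Theta_k}\Eh_k m_k(t,\hat\eta),\qquad
\hat\theta^{\cb}\in\arg\max_{\theta\in\Theta}\sum_k\hat p_k\,\Eh_k m_k(R_k\theta,\hat\eta).
\]
The two unweighted criteria give $\hat\beta^{\cb}_{\mle}$ and $\hat\gamma^{\cb}$. The weighted criterion with $\hat\eta=\hat\gamma^{\cb}$ gives $\hat\beta^{\cb}_{\ipw}$.

Let $g=\nabla_\beta\log f_k$ and $s=\nabla_\gamma\log\pi_k$ at site $k$. These are gradients in the full vectors, so they vanish in the coordinates that the site does not use. Table \ref{tab} lists the matrices in the asymptotic variances. A combined variance estimator replaces $\E$ by $\Eh$ in these matrices, and the parameters by their combined estimates.

\begin{table}[ht]
\centering
\caption{Matrices in the Asymptotic Variances}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Evaluated at & \multicolumn{2}{l}{Matrices}\\
\midrule
$\beta^*$ & $A_\beta=-\E[\nabla_\beta g]$ & $B_\beta=\E[gg^\T]$\\
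$\gamma^*$ & $A_\gamma=-\E[\nabla_\gamma s]$ & $B_\gamma=\E[ss^\T]$\\
$(\beta^*_\varpi,\gamma^*)$ & $A_\varpi=-\E[\varpi\nabla_\beta g]$ & $D=\E[\varpi^2gg^\T]$\\
 & $C=\E[\varpi gs^\T]$ & $G=-\E[g(\nabla_\gamma\varpi)^\T]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Federated Estimators}

The procedures in this section are due to \citet{xiong}. An estimator may be given any value on the event that its formula is undefined.

\subsection{Federated MLE}

Site $k$ reports $\hat t_k$ and $\hat H_k=-\Eh_k\nabla_t^2m_k(\hat t_k,\hat\eta)$. Hessian weighting returns
\begin{equation}\label{eq:fed}
\hat\theta^{\fed}=\Big(\sum_k\hat p_kR_k^\T\hat H_kR_k\Big)^{-1}\sum_k\hat p_kR_k^\T\hat H_k\hat t_k .
\end{equation}
With $R_k=I$ this is their restricted estimator. In general, $R_k^\T\hat t_k$ and $R_k^\T\hat H_kR_k$ are the zero-padded estimate and Hessian, and $R_kR_k^\T=I$, so \eqref{eq:fed} is their unrestricted estimator. The two unweighted criteria give $\hat\beta^{\fed}_{\mle}$ and $\hat\gamma^{\fed}$.

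For the variance, each site computes its sample versions of the matrices in Table \ref{tab}, at either the local or the federated estimates. These are averaged with weights $\hat p_k$ and substituted into the variance formula.

\subsection{Federated IPW-MLE}

The sites first obtain $\hat\gamma^{\fed}$. Formula \eqref{eq:fed}, applied to the weighted criterion with $\hat\eta=\hat\gamma^{\fed}$, then gives $\hat\beta^{\fed}_{\ipw}$. The first step is skipped if the true propensities are used. The variance is federated as for MLE.

\subsection{Federated AIPW}

For AIPW, suppose that $Y=Y(W)$, that the potential outcomes $(Y(0),Y(1))$ are integrable and independent of $W$ given $X$, and that the true propensities are bounded away from $0$ and $1$. The effect at site $k$ is $\tau_k=\E_k[a\{Y(1)-Y(0)\}]/\E_ka$, where $a=1$ for ATE and $a=W$ for ATT. Write $\mu_0$, $\mu_1$, and $e$ for the working outcome means and propensity at site $k$, and $\eta_k$ for their parameters. The site estimates $\tau_k$ by $\hat\tau_k=\Eh_k\phi_k(\hat\eta_k)/\Eh_ka$, where\footnote{The ATT score printed in \citet{xiong} has mean zero when the outcome model is correct. We take this to be a misprint and use the standard score and normalization.}
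\[
\phi_k=\begin{cases}
\mu_1-\mu_0+w(y-\mu_1)/e-(1-w)(y-\mu_0)/(1-e)&\text{for ATE},\\
(w-e)(y-\mu_0)/(1-e)&\text{for ATT}.
\end{cases}
\]
It also reports a variance estimate $\hat V_k$, specified in Section \ref{sec:aipw}.

In the \emph{unrestricted} procedure, $\hat\eta_k$ is the local MLE, $\hat\tau^{\fed}=\sum_k\hat p_k\hat\tau_k$, and $\hat V_\tau^{\fed}=\sum_k\hat p_k\hat V_k$. These are also the combined estimators with site-specific models.

The \emph{restricted} procedure is for sites with the same distribution and working models. Here $\hat\eta_k$ is the federated MLE, and
\[
\hat V_\tau^{\fed}=\Big(\sum_k\hat p_k/\hat V_k\Big)^{-1},\qquad
\hat\tau^{\fed}=\hat V_\tau^{\fed}\sum_k\hat p_k\hat\tau_k/\hat V_k .
\]
The combined estimators use the combined MLE and average $\hat\tau_k$ and $\hat V_k$ with weights $\hat p_k$.

\section{Asymptotic Results}

Our regularity conditions are the usual smoothness, domination, and identification conditions for likelihoods. They are stated as Assumption \ref{as:reg} in Appendix \ref{app:reg}, and the proofs are in Appendix \ref{app:proofs}. We begin with the lemma behind all three theorems. Let $u_k=\nabla_tm_k$, $A_k=-\E_k\nabla_tu_k$, and $G_k=-\E_k\nabla_\eta u_k$. Functions written without arguments are evaluated at the limiting parameters.

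\begin{lemma}\label{lem}
Let a criterion satisfy Assumption \ref{as:reg} and Condition \ref{cond}. If it involves $\eta$, suppose that $\hat\eta\to\eta^*$ almost surely and $\hat\eta-\eta^*=\Op$. Let $\hat\theta$ be either $\hat\theta^{\fed}$ or $\hat\theta^{\cb}$. Then $\E_ku_k=0$, the estimators $\hat t_k$ and $\hat\theta$ converge almost surely to $t_k^*$ and $\theta^*$, and
\begin{equation}\label{eq:expansion}
\hat\theta-\theta^*=A^{-1}\sum_k\hat p_kR_k^\T\big\{\Eh_ku_k-G_k(\hat\eta-\eta^*)\big\}+\op,
\end{equation}
where $A=\sum_kp_kR_k^\T A_kR_k$. If there is no $\eta$, the term in $G_k$ is absent.
\end{lemma}

\subsection{Federated MLE}

\begin{theorem}[Federated MLE]\label{thm:mle}
Let the outcome log-likelihood satisfy Assumption \ref{as:reg} and Condition \ref{cond}, and let $V_\beta=A_\beta^{-1}B_\beta A_\beta^{-1}$ be nonsingular. Then $\hat\beta^{\fed}_{\mle}-\hat\beta^{\cb}_{\mle}=\op$, and
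\[
\sqrt n\,\hat V_\beta^{-1/2}(\hat\beta_{\mle}-\beta^*)\dto\N(0,I)
\]
for all four pairings of a federated or combined point estimator with a federated or combined variance estimator. The same is true of the propensity model, with $V_\gamma=A_\gamma^{-1}B_\gamma A_\gamma^{-1}$.
\end{theorem}

\begin{remark}
\citet{xiong} do not state Condition \ref{cond} for misspecified models, but their proofs use it when they center all site estimators at the same vector. Stating it does not weaken their Theorem 1. They assume positive definite information matrices at every parameter value, which makes the expected log-likelihoods concave on convex parameter sets. Under concavity, the conclusion of the theorem \emph{implies} Condition \ref{cond} (Proposition \ref{prop}).
\end{remark}

\subsection{Federated IPW-MLE}

Let $V_\varpi=A_\varpi^{-1}\Omega A_\varpi^{-1}$, where $\Omega=D$ if the true propensities are used, and otherwise
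\begin{equation}\label{eq:omega}
\Omega=D-GA_\gamma^{-1}C^\T-CA_\gamma^{-1}G^\T+GV_\gamma G^\T .
\end{equation}
In place of \eqref{eq:omega}, \citet{xiong} use\footnote{We follow the definitions in the proof of their Lemma 1, where the ATT matrices with subscripts 1 and 2 are our $G$ and $C$. The last ATT term is written out there as $GV_\gamma G^\T$, but it is labeled with subscript 2, and that label is carried into their statement.}
\begin{equation}\label{eq:omega0}
\Omega_0=\begin{cases}
D-CV_\gamma C^\T&\text{for ATE weights},\\
D-GV_\gamma C^\T-CV_\gamma G^\T+GV_\gamma G^\T&\text{for ATT weights}.
\end{cases}
\end{equation}

\begin{theorem}[Federated IPW-MLE]\label{thm:ipw}
Let Assumption \ref{as:reg} and Condition \ref{cond} hold for the weighted outcome log-likelihood, and also for the propensity log-likelihood if the propensities are estimated. Let $V_\varpi$ be nonsingular. Then $\hat\beta^{\fed}_{\ipw}-\hat\beta^{\cb}_{\ipw}=\op$, and
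\[
\sqrt n\,\hat V_\varpi^{-1/2}(\hat\beta_{\ipw}-\beta^*_\varpi)\dto\N(0,I)
\]
for all four pairings of federated and combined estimators. If the propensities are estimated, and either the outcome models or the propensity models are correctly specified, then $\Omega=\Omega_0$ and $\hat V_\varpi$ may be computed from either formula.
\end{theorem}

The theorem allows unequal covariate distributions, stable or unstable models, and either weighting scheme. The norm bounds on products of information matrices assumed in the original Theorems 1 and 2 are not used.

\begin{remark}
The original statement is centered at the unweighted target $\beta^*$. This equals $\beta^*_\varpi$ when the outcome models are correct. Appendix \ref{app:ex2} gives misspecified models with $\beta^*_\varpi\ne\beta^*$ and $\Omega\ne\Omega_0$.
\end{remark}

\subsection{Federated AIPW}\label{sec:aipw}

Let $\eta_k^*$ and $\iota_k$ stack, respectively, the vectors $t_k^*$ and $A_k^{-1}u_k$ of the two unweighted criteria. Define
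\[
\xi_k=\frac{\phi_k-a\tau_k+(\E_k\nabla\phi_k)^\T\iota_k}{\E_ka},\qquad V_k=\E_k\xi_k^2 .
\]
The estimate $\hat V_k$ replaces $\eta_k^*$ by $\hat\eta_k$, $\tau_k$ by $\hat\tau_k$, and every $\E_k$ by $\Eh_k$.

\begin{theorem}[Federated AIPW]\label{thm:aipw}
Let Assumption \ref{as:aipw} hold and let $\sum_kp_kV_k>0$. Suppose that at each site the working outcome means or the working propensity are correct at $\eta_k^*$. Then, for either procedure, either estimand, and all four pairings,
\[
\sqrt n\,\hat V_\tau^{-1/2}\Big(\hat\tau-\sum_k\hat p_k\tau_k\Big)\dto\N(0,1).
\]
\end{theorem}

\begin{remark}
This differs from the original Theorem 3 in three respects. First, the center there is $\sum_kp_k\tau_k$. By the display above, that center is valid exactly when $\sqrt n\sum_k(\hat p_k-p_k)\tau_k\to0$, which is automatic for the restricted procedure. Second, we keep the term in $\E_k\nabla\phi_k$, which need not vanish if one model is wrong. For ATE, the derivative of $\E_k\phi_k$ under a constant shift of $\mu_1$ is $\E_k[1-W/e]$. Third, we fit the models by likelihood. Consistency of the fits is not enough, since a shift of $\mu_1$ by $n^{-1/4}$ adds the bias $n^{-1/4}\E_k[1-W/e]$.

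The unrestricted procedure may use other learners, such as the cross-fitted ones of \citet{chernozhukov}, if each site has $\sqrt{n_k}(\hat\tau_k-\tau_k)\dto\N(0,V_k)$ and a consistent $\hat V_k$. The conclusion then follows directly from the independence of the sites.
\end{remark}

\section{Conclusion}

The federated and combined estimators are weighted averages of the same site estimators, given the first stage. If the sites agree on the limits of their shared parameters, only the limits of the weights matter to first order. This gives the equivalence for MLE, and a second application gives it for IPW-MLE. Like the original theorems, our argument keeps the number of sites and the parameter dimension fixed.

\appendix

\section{Supplementary Details and Results}\label{app:supp}

\subsection{Regularity Conditions}\label{app:reg}

All functions are measurable in $z$. A function $h(z,v)$ is \emph{dominated} on a set $T$ at site $k$ if $\E_k\sup_{v\in T}\|h(Z,v)\|<\infty$.

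\begin{assumption}[Regular Criterion]\label{as:reg}
For every $k$:
\begin{enumerate}
\item[(a)] For some closed ball $N$ centered at $\eta^*$, the function $m_k$ is continuous in $(t,\eta)$ and dominated on $\Theta_k\times N$. The maximizer $t_k^*$ is unique and lies in the interior of $\Theta_k$.
\item[(b)] On some closed ball centered at $(t_k^*,\eta^*)$, the gradient $u_k$ exists and is continuously differentiable in $(t,\eta)$, and $\|u_k\|^2$, $\nabla_tu_k$, and $\nabla_\eta u_k$ are dominated.
\item[(c)] The matrix $A_k$ is positive definite.
\end{enumerate}
\end{assumption}

Compactness, smoothness, identification, and definiteness correspond to Assumption 1 of \citet{xiong}, applied to the criterion being maximized. Domination is left implicit there. It enters their proofs through the regularity conditions of \citet{white} and the uniform law of large numbers. We do not require bounded covariates, or definiteness away from $t_k^*$.

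\begin{assumption}[Regular AIPW Score]\label{as:aipw}
Both unweighted criteria satisfy Assumption \ref{as:reg}. On a closed ball centered at $\eta_k^*$, the score $\phi_k$ is continuously differentiable in its parameters, and $\phi_k^2$ and $\nabla\phi_k$ are dominated.
\end{assumption}

\subsection{Necessity of Compatible Limits}

The next result applies to MLE and to IPW-MLE with known propensities. It is not used to prove the theorems.

\begin{proposition}\label{prop}
Let a criterion without $\eta$ satisfy Assumption \ref{as:reg}(a), with each $\Theta_k$ convex and each $\E_km_k$ concave. Suppose that $\sum_kp_k\E_km_k(R_k\theta)$ has a unique maximizer $\theta^\circ$, interior to $\Theta$, and that Assumption \ref{as:reg}(b,c) holds with $R_k\theta^\circ$ in place of $t_k^*$. Evaluate $A$ and $B=\sum_kp_kR_k^\T\E_k[u_ku_k^\T]R_k$ at $\theta^\circ$, and let $B$ be nonsingular. Let $\hat V^{\cb}$ be the combined estimator of $A^{-1}BA^{-1}$. If
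\[
\sqrt n\,(\hat V^{\cb})^{-1/2}(\hat\theta^{\cb}-\theta^\circ)\dto\N(0,I),
\]
then Condition \ref{cond} holds.
\end{proposition}

\subsection{A Toy Example with Incompatible Limits}

A stable true model does not imply Condition \ref{cond}. Take two sites of equal size, with $X$ uniform on $[\lambda_k-\frac12,\lambda_k+\frac12]$, where $\lambda_1=1$ and $\lambda_2=3$. At both sites, let $W$ be an independent fair coin and let $Y$ given $(X,W)$ be Poisson with mean $X$. Fit a Poisson model with a shared constant mean $\exp(\beta)$, for $\beta\in[-2,2]$. Then $\hat t_k\to\log\lambda_k$ and $\hat H_k\to\lambda_k$, so
\[
\hat\beta^{\fed}_{\mle}\to\tfrac34\log3,\qquad\hat\beta^{\cb}_{\mle}\to\log2 .
\]
These limits differ. IPW-MLE has the same two limits when the propensity is known or is fitted as a constant, because the weights then tend to a constant.

\subsection{A Toy Example with Two Misspecified Models}\label{app:ex2}

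At every site, let $X$ be uniform on $\{1,2\}$, let $W$ be independent of $X$ with mean $34/45$, and let $Y$ given $(X,W)$ be $\N(W,1)$. Use ATE weights with the working models $e(x,\gamma)=1/(1+\exp(-\gamma x))$ and $Y\sim\N(\beta,1)$, for $\beta,\gamma\in[-2,2]$. The hypotheses of Theorem \ref{thm:ipw} hold.

The score $s=(W-e)X$ has mean zero at $\gamma^*=\log2$, where $e(1)=2/3$ and $e(2)=4/5$. Direct calculation gives
\[
A_\gamma=\frac{291}{675},\qquad B_\gamma=\frac{317}{675},\qquad
\beta^*_\varpi=\frac{\E[\varpi W]}{\E\varpi}=\frac{17}{33},\qquad\beta^*=\frac{34}{45}.
\]
Also $G=C=\E[\varpi(W-\beta^*_\varpi)(W-e)X]$, which is positive because its integrand is. Hence
\[
\Omega-\Omega_0=2C^2(B_\gamma-A_\gamma)/A_\gamma^2>0 .
\]
Thus IPW-MLE does not converge to $\beta^*$, and \eqref{eq:omega0} understates its variance around $\beta^*_\varpi$.

\section{Proofs}\label{app:proofs}

We use two classical limit theorems.
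\begin{enumerate}
\item[(U)] If $h(z,v)$ is continuous in $v$ and dominated on a compact Euclidean set $T$, then $\E_kh(v)$ is continuous and, almost surely, $\Eh_kh(v)\to\E_kh(v)$ uniformly on $T$ \citep[Theorem 2]{jennrich}. On that event, $\Eh_kh(v_n)\to\E_kh(v)$ for every sequence $v_n\to v$ in $T$, even one that depends on the data.
\item[(C)] If $\E_kh_k=0$ and $\E_k\|h_k\|^2<\infty$ for every $k$, then $\sqrt n\,\Eh h\dto\N(0,\E[hh^\T])$. This is the i.i.d.\ central limit theorem, applied to the $K$ independent terms of $\sum_k\sqrt{\hat p_k}\,\sqrt{n_k}\,\Eh_kh_k$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

\begin{proof}
Fix a sample path on which $\hat\eta\to\eta^*$ and (U) holds for $m_k$, $\nabla_tu_k$, and $\nabla_\eta u_k$. The local and combined sample criteria converge uniformly on their compact domains to continuous functions with unique maximizers $t_k^*$ and $\theta^*$. Any limit point of sample maximizers maximizes the limit, so $\hat t_k\to t_k^*$ and $\hat\theta^{\cb}\to\theta^*$. These points are interior, so the first-order conditions hold for large $n$.

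Let $S_k(t)=\Eh_ku_k(t,\hat\eta)$. Since $S_k(\hat t_k)=0$, for $t$ near $t_k^*$ we have
\begin{equation}\label{eq:identity}
S_k(t)=J_k(t)(\hat t_k-t),\qquad
J_k(t)=-\int_0^1\nabla S_k\big(\hat t_k+r(t-\hat t_k)\big)\,dr .
\end{equation}
By (U), $J_k(t_n)\to A_k$ whenever $t_n\to t_k^*$. Both estimators therefore solve an equation of the form
\begin{equation}\label{eq:average}
\sum_k\hat p_kR_k^\T M_k(\hat t_k-R_k\hat\theta)=0,\qquad\text{with }M_k\to A_k .
\end{equation}
For $\hat\theta^{\fed}$, this is the definition \eqref{eq:fed}, with $M_k=\hat H_k=J_k(\hat t_k)$. For $\hat\theta^{\cb}$, it is the first-order condition $\sum_k\hat p_kR_k^\T S_k(R_k\hat\theta^{\cb})=0$, with $M_k=J_k(R_k\hat\theta^{\cb})$.

Rearrange \eqref{eq:average} using $t_k^*=R_k\theta^*$, and then apply \eqref{eq:identity} at $t_k^*$:
\begin{align}
\Big(\sum_k\hat p_kR_k^\T M_kR_k\Big)(\hat\theta-\theta^*)
&=\sum_k\hat p_kR_k^\T M_k(\hat t_k-t_k^*)\label{eq:first}\\
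&=\sum_k\hat p_kR_k^\T\,M_kJ_k(t_k^*)^{-1}\,S_k(t_k^*).\label{eq:second}
\end{align}
The matrix on the left tends to $A$, which is positive definite because each $A_k$ is and every coordinate is used by some site. So \eqref{eq:first} gives $\hat\theta\to\theta^*$. In \eqref{eq:second} we have $M_kJ_k(t_k^*)^{-1}\to I$. Integrating along the segment from $\eta^*$ to $\hat\eta$ and using (U) gives
\[
S_k(t_k^*)=\Eh_ku_k-\{G_k+o(1)\}(\hat\eta-\eta^*).
\]

These statements hold on almost every path. Differentiating $\E_km_k$ at its interior maximum, as domination permits, gives $\E_ku_k=0$. Hence $\Eh_ku_k=\Op$ by Chebyshev's inequality. Every $o(1)$ matrix above thus multiplies a vector that is $\Op$, and \eqref{eq:expansion} follows.
\end{proof}

\subsection{Proof of Theorems \ref{thm:mle} and \ref{thm:ipw}}\label{app:main}

\begin{proof}
Apply Lemma \ref{lem} to an unweighted criterion. The federated and combined estimators are strongly consistent, and both satisfy the corresponding expansion
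\[
\hat\beta_{\mle}-\beta^*=A_\beta^{-1}\Eh g+\op,\qquad
\hat\gamma-\gamma^*=A_\gamma^{-1}\Eh s+\op .
\]
So $\hat\gamma^{\fed}$ and $\hat\gamma^{\cb}$ each qualify as $\hat\eta$. Apply the lemma to the weighted criterion, for which $R_k^\T u_k=\varpi g$ and $\sum_kp_kR_k^\T G_k=G$. Both versions of IPW-MLE are strongly consistent and satisfy
\[
\hat\beta_{\ipw}-\beta^*_\varpi=A_\varpi^{-1}\,\Eh\big[\varpi g-GA_\gamma^{-1}s\big]+\op,
\]
without the term in $s$ if the true propensities are used. In each case the two versions have the same leading term, so they differ by $\op$. The averaged functions have mean zero at every site, so (C) gives normal limits. Multiplying out the second moments gives the covariances $V_\beta$, $V_\gamma$, and $V_\varpi$.

Each integrand in Table \ref{tab} is continuous and dominated near the limiting parameters. For $C$, this follows from $2\|\varpi g\|\|s\|\le\|\varpi g\|^2+\|s\|^2$. Each estimate of these matrices, federated or combined, averages the integrand at strongly consistent parameter values, and so converges by (U). Slutsky's theorem gives all four pairings.

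It remains to compare \eqref{eq:omega} with \eqref{eq:omega0}. ATE weights satisfy $\varpi=1/\pi$, so $\nabla_\gamma\varpi=-\varpi s$ and $G=C$. For either weighting, it therefore suffices to show that $A_\gamma=B_\gamma$ or that $G=C=0$.

If the propensity models are correct, then $\nabla_\gamma s+ss^\T=\nabla_\gamma^2\pi/\pi$ has conditional mean $\nabla_\gamma^2\{\pi(0\mid X)+\pi(1\mid X)\}=0$ given $X$. Hence $A_\gamma=B_\gamma$.

If the outcome models are correct, then for any event $F$ determined by $(X,W)$, the true parameter maximizes $\E_k[1_F\varpi\log f_k]$ by Jensen's inequality. Differentiating gives $\E_k[\varpi g\mid X,W]=0$. Since $s$ and $\nabla_\gamma\varpi/\varpi$ are functions of $(X,W)$, we get $G=C=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aipw}}

\begin{proof}
At site $k$, let $e^0$ be the true propensity and let $\delta_w=\E_k[Y(w)\mid X]-\mu_w$. Conditioning on $X$ gives the usual product form for the bias of the AIPW score of \citet{robins}:
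\[
\E_k\big[\phi_k-a\{Y(1)-Y(0)\}\mid X\big]=(e^0-e)\times
\begin{cases}
\delta_1/e+\delta_0/(1-e)&\text{for ATE},\\
\delta_0/(1-e)&\text{for ATT}.
\end{cases}
\]
One factor vanishes by hypothesis, so $\E_k[\phi_k-a\tau_k]=0$ and $\E_k\xi_k=0$.

By Lemma \ref{lem}, $\hat\eta_k\to\eta_k^*$ almost surely. Up to $\op$, the error $\hat\eta_k-\eta_k^*$ equals $\Eh_k\iota_k$ in the unrestricted procedure (apply the lemma to site $k$ alone) and $\Eh\iota$ in the restricted one. The mean value theorem and (U) then give
\[
\hat\tau_k-\tau_k=\frac{\Eh_k[\phi_k-a\tau_k]+(\E_k\nabla\phi_k)^\T(\hat\eta_k-\eta_k^*)}{\E_ka}+\op .
\]
In the restricted procedure, $\E_k\nabla\phi_k$ and $\E_ka$ do not depend on $k$. In both procedures, therefore,
\[
\sum_k\hat p_k(\hat\tau_k-\tau_k)=\Eh\xi+\op,
\]
and (C) gives a normal limit with variance $\sum_kp_kV_k$.

The estimated $\xi_k$ is a linear combination of $\phi_k$, $a$, and the likelihood scores at $\hat\eta_k$, with consistent coefficients. Products of these functions are dominated, so $\hat V_k\to V_k$ in probability by (U). In the restricted procedure the $\tau_k$ are equal and so are the $V_k$. The inverse variance weights then equal $\hat p_k+o_p(1)$ and sum to one, so using them changes the estimator by $\op$. Every version of $\hat V_\tau$ tends to $\sum_kp_kV_k$, and Slutsky's theorem completes the proof.
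\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Let $h_k=R_k^\T u_k(R_k\theta^\circ)$ and $b_k=\E_kh_k$. By (U), as before, $\hat\theta^{\cb}\to\theta^\circ$ and $\hat V^{\cb}\to A^{-1}BA^{-1}$ almost surely. Integrating the combined Hessian from $\hat\theta^{\cb}$ to $\theta^\circ$ gives $\Eh h=\{A+o(1)\}(\hat\theta^{\cb}-\theta^\circ)$. The assumed limit thus implies $\sqrt n\,\Eh h\dto\N(0,B)$. On the other hand, (C) gives
\[
\sqrt n\Big(\Eh h-\sum_k\hat p_kb_k\Big)\dto\N\Big(0,\;B-\sum_kp_kb_kb_k^\T\Big).
\]
The two sequences differ by nonrandom vectors, so their characteristic functions have the same modulus. The limiting covariances must then agree, which forces every $b_k$ to be zero. Hence $R_k\theta^\circ$ is a stationary point of the concave function $\E_km_k$, and it equals the unique maximizer $t_k^*$.
\end{proof}

\end{document}
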